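# SMOOTHNESS SETS THE FIXED-POINT PRECISION THAT A BOUNDED NOISE DENSITY RATIO NEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RATIO aligns a frozen image generator by transforming its Gaussian noise. In exact arithmetic, it keeps the probability of every image set within fixed factors, for all parameters and every latent dimension $D$. We determine how much of this guarantee survives when the generator reads a fixed-point latent and the noise is drawn once, with finitely many extra *guard bits* per coordinate. With unrestricted conditioners, no number of guard bits suffices: two Gaussian-preserving rotation blocks can delete an event of probability $1/2$. Suppose instead that the coordinates of the transform have a fixed Hölder bound of order $0<\beta\le2$. Keeping every in-range latent within constant factors then takes, in the worst case,

$$\left(\tfrac12+\tfrac1\beta\right)\log_2D+O(1)$$

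guard bits. The upper bound holds for every such ratio-bounded transform. The lower bound uses only RATIO's conditional Givens rotations, with two active blocks when $\beta\le1$ and unrestricted depth otherwise. We also give a repair. Redrawing the guard bits before each of $L$ blocks, each with budget at most $1/2$, restores the guarantee up to constant factors with $\log_2(LD)+O(1)$ guard bits, for every event and every measurable conditioner.

## 1 INTRODUCTION

Reward fine-tuning can remove rare outputs of an image model. RATIO (Anonymous, 2027) prevents this by changing only the initial noise and keeping its density ratio to the Gaussian in a band $[\ell,u]$. The resulting guarantee is uniform over events, over the dimension, and over the parameters. Conditional rotations are central to the design, because they preserve the Gaussian and so use none of the band. The authors state these results for exact arithmetic, and their generator runs in BF16.

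On a grid, rotations have a cost. Suppose that the noise and the latent share a fixed-point format, and rotate $D/4$ coordinate pairs by $45^\circ$. For each pair, grid values that carry over 15% of the base probability can no longer occur. At $D=65{,}536$, the latent dimension in RATIO's SD3.5 experiments, the latents that remain possible have total base probability below $10^{-1156}$ (Proposition 4).

The natural remedy is to draw the noise on a grid that is $s$ times finer. We ask how large $s$ must be. A small absolute error in probability does not answer the question, since the guarantee bounds relative error on events that are exponentially rare in $D$.

Our starting point is that a high-dimensional grid leaves a great deal of room between its points. A grid of step $\delta$ is at distance about $\delta\sqrt D$ from most of space. One block can write a message into this gap, and a later block can read it and act on it. The Gaussian is preserved exactly, while the grid points behave quite differently. Smoothness limits how strongly a block can react to the message, and this determines the precision.

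Our contributions are (i) the worst-case number of guard bits, up to an additive constant, at every Hölder order $\beta\in(0,2]$; (ii) rotation-only examples showing that further smoothness does not help and that no precision serves all conditioners; and (iii) a randomized sampler that recovers uniformity over conditioners at the smallest order of precision in this range.

## 2 RELATED WORK

**Likelihood ratios in finite precision.** Mironov (2012) showed that floating-point sampling breaks the likelihood-ratio guarantee of the Laplace mechanism. Gazeau et al. (2016) restore such guarantees by rounding and truncating the output, and Fu & Wang (2026) discuss guard bits for rescaled noise. The standard analysis compares an output cell with slightly larger and smaller copies of itself. That argument gives our upper bound for $\beta\le1$, and we prove that it is optimal there. It cannot go below $s\asymp D^{3/2}$, so $\beta>1$ needs a different proof. Our repair uses the classical idea of dither (Roberts, 1962), which appears in generative modeling as dequantization (Theis et al., 2016). Chu et al. (2017) observed that networks can pass information through tiny perturbations.

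**Counting grid points.** Guihéneuf (2015) studies the points that rounded rotations miss, and Proposition 4(a) is a Gaussian-weighted instance of that effect. Bokowski et al. (1972) bound the number of integer points in a convex body from below by its volume minus half its surface area. Kannan & Vempala (1997) use randomized rounding to show that count and volume are comparable for a polytope with $m$ facets and inradius $\Omega(D\sqrt{\log m})$. Ordentlich et al. (2023) obtain nearly uniform counts for random lattices. These counting results concern convex sets. The preimage of a cell under a conditional transform is generally not convex, and our lower bounds show that its smoothness changes the exponent of $D$.

## 3 KEEPING EVERY IMAGE ON A GRID

**Setup.** Let $\gamma$ be the standard Gaussian measure in the relevant dimension, and let $\varphi$ and $\Phi$ be its one-dimensional density and CDF. The norm $|\cdot|$ is Euclidean, and $D$ is a multiple of four.

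Fix an output step $h\le1/16$ with $1/h$ an integer. Cut the real line at the multiples of $h$ in $[-1/h,1/h]$. This gives half-open *bins*, two of which are unbounded and represent overflow. A *cell* is a product of $D$ bins, and the generator reads only the cell that contains its input. The bounded cells are the in-range latents.

For a positive integer $s$, the *source* is

$$X=\delta\left(\lfloor Z/\delta\rfloor+\tfrac12\right),\qquad Z\sim\gamma,\qquad \delta=h/s,$$

with coordinatewise rounding. It has $\log_2s$ guard bits. Its values are the *source points*, each the center of a *source cube* of side $\delta$. Since $X$ and $Z$ lie in the same cell, the base model is exact for every $s$.

Let $T$ be a transform whose exact output law $Q=T_\#\gamma$ satisfies $\ell\le dQ/d\gamma\le u$, where $0<\ell\le1\le u$. The sampler actually produces

$$\widehat Q(C)=\Pr\big(T(X)\in C\big).$$

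**From images to cells.** The preimage of an image set is a union of cells. Bounds on $\widehat Q(C)/\gamma(C)$ for all cells therefore give the same bounds for all image sets. The converse holds for a generator that distinguishes cells, so a guarantee for all generators is exactly a guarantee for all cells.

**The blocks.** Block $m$ of RATIO splits its input into $(a,b)$ and keeps $a$. It applies an orthogonal matrix $R$ to $b$, and then applies $\Phi^{-1}\circ S_j\circ\Phi$ to each coordinate $j$. A *conditioner* chooses $R$ and the increasing bijections $S_j$ of $[0,1]$ as functions of $a$. For a budget $\alpha_m\in(0,1)$, Lemma 5 of Anonymous (2027) and its proof give

$$|S_j'-1|\le\alpha_m,\qquad 1-\alpha_m\le\prod_jS_j'(v_j)\le e^{\alpha_m}.\tag{1}$$

The band of $L$ blocks is $\ell=\prod_me^{-\alpha_m}$ and $u=\prod_m(1-\alpha_m)^{-1}$. It is valid for arbitrary conditioners.

We call a transform *rotation-only* if every $S_j$ is the identity and each block rotates the pairs $(4j,4j+1)$ by angles that depend on the pairs $(4j+2,4j+3)$, or conversely. These are two of RATIO's four pairing phases. Such a transform has $Q=\gamma$ exactly.

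**Regularity.** Let $0<\beta\le2$ and $M\ge1$. The transform is *$(\beta,M)$-regular at a cell $C$* if the following holds on every source cube whose image comes within sup-distance $\delta$ of $C$. For all $j$ and all $z,z'$ in the cube with $|z-z'|\le1$,

$$\begin{aligned}&|T_j(z)-T_j(z')|\le M|z-z'|^\beta&&\text{if }\beta\le1,\\ &|\nabla T_j(z)|\le M,\quad|\nabla T_j(z)-\nabla T_j(z')|\le M|z-z'|^{\beta-1}&&\text{if }\beta>1.\end{aligned}\tag{2}$$

The definition is local because the derivatives of a conditional rotation grow with the length of the rotated vector.

## 4 HOW SMOOTHNESS SETS THE PRECISION

Sections 4.1–4.3 describe the mechanisms, and Section 4.4 states the results.

### 4.1 ROUNDING ERRORS CANCEL UP TO A BIAS

A cell has $2D$ faces. Moving each face by $\eta$ changes its mass by a relative amount of order $D\eta/h$, so the effective error per coordinate must be $O(h/D)$.

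Rounding moves the input by about $\delta\sqrt D$. For $\beta>1$, the linear part of $T_j$ averages this down to order $\delta$, and the nonlinear part leaves a bias of order $(\delta\sqrt D)^\beta$. At fixed $h$, the requirement $D(\delta\sqrt D)^\beta=O(1)$ gives the scale $s\asymp D^{1/2+1/\beta}$. The difficulty is that the errors at different faces are dependent and the cell is exponentially rare. Lemma 8 controls all faces at once using only the marginal errors.

### 4.2 CONDITIONAL ROTATIONS CAN AIM THE BIAS

Suppose that one coordinate of $a$ lies near a face. A first block writes its index and depth into $b$ by tiny rotations, with signs taken from a column of a Hadamard matrix. Each coordinate of $b$ moves by less than $\delta$, yet the message has Euclidean length of order $\delta\sqrt D$. A second block decodes it and pushes the named coordinate across the face. For $\beta\le1$, the push can be as large as $(\delta\sqrt D)^\beta$. For $\beta>1$, commutators of small rotations produce the same displacement smoothly.

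### 4.3 FRESH GUARD BITS ERASE THE MESSAGE

The *refreshed sampler* starts from the cell of a source draw. For each block, it does three things.

1. Draw a new source point from the law of $X$ conditioned on the current cell. The coordinates are drawn independently.
2. Apply the block.
3. Keep only the cell of the result.

Within a bounded bin, redrawing moves a coordinate by less than $h$. Each block now receives guard bits that no earlier block has chosen.

### 4.4 THE PRECISION THAT IS NECESSARY AND SUFFICIENT

Proofs are in Appendices A–D.

**Theorem 1 (Sufficient precision).** *Let $T$ have exact density ratio in $[\ell,u]$ and be $(\beta,M)$-regular at a cell $C$. Suppose that*

$$\varepsilon:=2000M\left[\frac Ds+h^{\beta-1}\left(\frac{D^{1/2+1/\beta}}s\right)^{\beta}\right]\le1.$$

*Then $|\widehat Q(C)-Q(C)|\le\varepsilon u\,\gamma(C)$. This remains true if each coordinate of $T(X)$ is computed with a deterministic error of at most $\delta$.*

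**Theorem 2 (Necessary precision).** *Let $0<\beta\le2$ and $\sigma=\frac12+\frac1\beta$. There are positive constants $c,M_0,s_0$, depending only on $h$ and $\beta$, with the following property. For every $D$ and every $s\ge s_0$, some rotation-only transform is $(\beta,M_0)$-regular at all bounded cells and has a bounded cell $C$ with*

$$\widehat Q(C)\le\exp\left(-c\left\lfloor\frac{D}{8s^{1/\sigma}}\right\rfloor\right)\gamma(C).$$

*Two blocks suffice for $\beta\le1$. For $\beta>1$, the number of blocks may depend on $s$.*

Call $s$ *safe* if $\ell/2\le\widehat Q(C)/\gamma(C)\le2u$ on all bounded cells, for every transform with exact ratio in $[\ell,u]$ that is $(\beta,M)$-regular at those cells. Let $s^\star(D)$ be the least integer from which every $s$ is safe.

**Corollary 3 (The threshold).** *For fixed $h,\ell,u$, $\beta\in(0,2]$, and $M\ge M_0$,*

$$\log_2s^\star(D)=\left(\tfrac12+\tfrac1\beta\right)\log_2D+O(1).$$

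*The same formula holds if only rotation-only transforms are considered.*

*Proof.* Since $\sigma\ge1$, Theorem 1 gives $\varepsilon\le\ell/(2u)$ once $s$ exceeds a large constant times $D^\sigma$. Theorem 2 gives a ratio below $\ell/2$ whenever $s\ge s_0$ is at most a small constant times $D^\sigma$. □

The next two results mark the ends of the scale. First, even a linear map needs $s$ of order $D$.

**Proposition 4 (A fixed rotation).** *Let $T$ rotate $D/4$ disjoint pairs by $45^\circ$.*

*(a) If $s=1$, the cells with $\widehat Q(C)>0$ have total base probability at most $0.85^{D/4}$.*

*(b) There are absolute constants $c,h_0>0$ such that the following holds if $h\le h_0$ and $\operatorname{dist}(s\sqrt2,\mathbb Z)\ge1/5$. Some bounded cell has $\widehat Q(C)\le e^{-cD/s}\gamma(C)$. Moreover, some union of cells $A$ has $\gamma(A)\ge1-e^{-cD/s^2}$ and $\widehat Q(A)\le e^{-cD/s^2}$.*

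The condition on $s$ holds for at least one of any two consecutive integers. For these $s$, the failure reaches events of probability close to one when $s\ll\sqrt D$.

**Proposition 5 (No precision serves all conditioners).** *For every $s$, some rotation-only transform with two blocks and $C^\infty$ conditioners gives probability zero to a half-space of base probability $1/2$. It gives probability one to an event of base probability $2^{-D/4}$.*

Refreshing removes the need for any regularity.

**Theorem 6 (Refreshed sampling).** *Consider $L$ RATIO blocks with budgets $\alpha_m\le1/2$ and arbitrary measurable conditioners. If $\varepsilon_0:=6000D/s<1$, the output law $\widetilde Q$ of the refreshed sampler satisfies*

$$(1-\varepsilon_0)^L\,\ell\,\gamma(A)\le\widetilde Q(A)\le(1+\varepsilon_0)^L\,u\,\gamma(A)$$

*for every union of cells $A$, including overflow cells.*

Thus $s=O(LD)$ keeps the band up to constant factors. For a single block, the refreshed and ordinary samplers have the same law. Proposition 4(b) therefore shows that the order $D$ is optimal when $h\le h_0$.

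## 5 CONSEQUENCES AND LIMITS

Table 1 summarizes the results.

**Table 1: Worst-case guard bits.** Additive constants are omitted, and the depth is fixed in the last row.

| Transform and sampler | Guard bits | Leading term at $D=65{,}536$ |
|---|---|---|
| Unrestricted conditioners | No finite number | – |
| Hölder, $\beta=1/2$ | $\frac52\log_2D$ | 40 |
| Lipschitz, $\beta=1$ | $\frac32\log_2D$ | 24 |
| Lipschitz gradient, $\beta=2$ | $\log_2D$ | 16 |
| Unrestricted conditioners, refreshed | $\log_2D$ | 16 |

Theorem 6 is explicit enough to apply directly. RATIO's default has $L=8$ and $\alpha_m=1-e^{-1/4}$. At $D=65{,}536$, 36 guard bits keep both ends of its band within 5%. The conditioner may itself run in low precision, provided that the block it selects is orthogonal and satisfies (1).

Our model is fixed-point and assumes an exact sampler for the source. The lower bounds concern the sampler that draws once, evaluates $T$, and rounds. They use constructed conditioners and a generator that distinguishes the relevant cells. They do not show that RATIO's trained networks lose perceptually meaningful events. Theorem 6 guarantees retention, and we do not bound the effect of refreshing on the reward.

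## 6 CONCLUSION

In fixed-point arithmetic, a bounded noise density ratio needs a precision that grows with the dimension, at a rate set by the Hölder order of the transform. With a single draw, no precision gives the guarantee for all conditioners. Redrawing the guard bits between blocks restores it at the cost already required by a fixed rotation.

## A PROOF OF THE UPPER BOUND

We use two standard facts (Boucheron et al., 2013). If $f$ is $\Lambda$-Lipschitz, then under $\gamma$,

$$\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2\Lambda^2/2}\quad(t\in\mathbb R),\qquad\operatorname{Var}f\le\mathbb E|\nabla f|^2.$$

### A.1 ONE SOURCE CUBE

**Lemma 7.** *Let $x$ be a source point with $|x|\le1/(2\delta)$, and write $\mathbb E_x$ for expectation given $X=x$. Then $|\mathbb E_xZ-x|\le\delta/8$. Every $\Lambda$-Lipschitz function $f$ on the cube of $x$ satisfies*

$$\mathbb E_xe^{t(f-\mathbb E_xf)}\le e^{t^2\Lambda^2\delta^2/2},\qquad\operatorname{Var}_xf\le\delta^2\,\mathbb E_x|\nabla f|^2.$$

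*Proof.* The coordinates of $Z-x$ are conditionally independent, with densities proportional to $e^{-x_iv-v^2/2}$ on $[-\delta/2,\delta/2]$. Viewed as a function of a real parameter $x_i$, the mean vanishes at zero. Its derivative is minus the variance, which is at most $\delta^2/4$. Hence $|\mathbb E_xZ-x|\le\delta^2|x|/4\le\delta/8$.

Each log-density oscillates by $\delta|x_i|\le1/2$, so each density is at least $e^{-1/2}/\delta$. The increasing map from a standard Gaussian to this law therefore has derivative at most $\delta e^{1/2}/\sqrt{2\pi}\le\delta$. Compose $f$ with these coordinate maps and apply the two Gaussian facts. □

### A.2 ALL FACES OF A BOX AT ONCE

Let $C=\prod_jI_j$ be a product of nondegenerate intervals, each with at least one finite endpoint. Define its perimeter-to-mass ratio by

$$\kappa(C)=\sum_j\sum_{\xi\in\partial I_j}\frac{\varphi(\xi)}{\gamma(I_j)}.$$

**Lemma 8 (Relative error on a box).** *Let $Y=T(Z)$ have density ratio at most $u$, let $\widehat Y$ be a function of $X$, and let $\eta>0$. Call a source point $x$ good if one of the following holds.*

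*(a) On its cube, $|Y_j-\widehat Y_j|\le\eta/2$ for all $j$.*

*(b) We have $|x|\le1/(2\delta)$, every $T_j$ is $\eta/(4\delta)$-Lipschitz on its cube, and $|\mathbb E_xY_j-\widehat Y_j|\le\eta/4$ for all $j$.*

*Suppose that $\eta\kappa(C)\le1/30$ and that $\eta|\xi|\le1/2$ for every finite endpoint $\xi$. Then*

$$\big|\Pr(\widehat Y\in C)-\Pr(Y\in C)\big|\le60u\,\eta\,\kappa(C)\,\gamma(C)+p_{\rm bad},$$

*where $p_{\rm bad}$ is the probability that $X$ is not good and at least one of $Y,\widehat Y$ lies in $C$.*

*Proof.* Write $\kappa=\kappa(C)$ and $W_j=|Y_j-\widehat Y_j|/\eta$. At a good point,

$$\mathbb E_xe^{W_j}\le2.\tag{3}$$

This is immediate in case (a). In case (b), Lemma 7 gives $\mathbb E_xe^{4|Y_j-\mathbb E_xY_j|/\eta}\le2e^{1/2}$, so $\mathbb E_xe^{W_j}\le e^{1/4}(2e^{1/2})^{1/4}<2$.

Let $t_j(y)$ be the signed distance from $y$ to $\partial I_j$, positive inside and divided by $\eta$. Put $\hat t_j=t_j(\widehat Y_j)$, so that $|t_j(Y_j)-\hat t_j|\le W_j$. At each endpoint we have

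$$\varphi(\xi+v)\le\varphi(\xi)\,e^{|v|/(2\eta)}.\tag{4}$$

*Upper bound.* Define

$$\psi_j=2e^{-|t_j|}-\max\{-t_j,0\}.$$

The first term is a bonus near the boundary that offsets the expected penalty for leaving the interval. Indeed, let $x$ be good with $\widehat Y\in C$, so that $\hat t_j\ge0$. By (3) and Jensen's inequality,

$$\mathbb E_x\,2e^{-|t_j(Y_j)|}\ge2e^{-\hat t_j}\,\mathbb E_xe^{-W_j}\ge e^{-\hat t_j}.$$

Since $\max\{v,0\}\le e^{v-1}$,

$$\mathbb E_x\max\{-t_j(Y_j),0\}\le\mathbb E_xe^{W_j-\hat t_j-1}\le e^{-\hat t_j}.$$

Thus $\mathbb E_x\psi_j(Y_j)\ge0$ for every $j$. Jensen's inequality gives $\mathbb E_x\prod_je^{\psi_j(Y_j)}\ge1$, whatever the dependence between the coordinates.

Pointwise, $\mathbf 1_{I_j}\le e^{\psi_j}\le\mathbf 1_{I_j}+e^2e^{-|t_j|}$. By (4), $\int e^{-|t_j|}d\gamma\le4\eta\sum_{\xi\in\partial I_j}\varphi(\xi)$. We apply the density bound to the nonnegative function $\prod_je^{\psi_j}-\mathbf 1_C$ and obtain

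$$\Pr(\widehat Y\in C,\ X\text{ good})\le\mathbb E\prod_je^{\psi_j(Y_j)}\le\Pr(Y\in C)+u\gamma(C)\big(e^{4e^2\eta\kappa}-1\big).$$

Because $4e^2\eta\kappa\le30\eta\kappa\le1$, the last factor is at most $60\eta\kappa$.

*Lower bound.* Let $m(y)=\min_jt_j(y_j)$, and let $\Gamma(z)$ be $m(T(z))-2$ clipped to $[0,1]$. Let $x$ be good with $\widehat Y\notin C$, so that some $\hat t_j\le0$. In case (a), $\Gamma=0$ on the cube.

In case (b), (3) gives $\Pr_x(\Gamma>0)\le2e^{-2}\le1/2$. Cauchy–Schwarz then yields $(\mathbb E_x\Gamma)^2\le\frac12\mathbb E_x\Gamma^2$. The function $\Gamma$ is $1/(4\delta)$-Lipschitz on the cube, and its gradient vanishes almost everywhere on $\{\Gamma\in\{0,1\}\}$. By Lemma 7,

$$\Pr\nolimits_x(\Gamma=1)\le\mathbb E_x\Gamma^2\le2\operatorname{Var}_x\Gamma\le\tfrac18\Pr\nolimits_x\big(2<m(Y)<3\big).$$

If $Y\in C$, then either $\Gamma=1$ or $0\le m(Y)<3$. Summing over source points gives

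$$\Pr(Y\in C,\ \widehat Y\notin C,\ X\text{ good})\le\tfrac98u\,\gamma(0\le m<3).$$

Finally, a sum over faces and (4) give

$$\gamma(0\le m<3)\le\kappa\gamma(C)\int_0^{3\eta}e^{v/(2\eta)}dv\le7\eta\kappa\gamma(C).$$

Adding $p_{\rm bad}$ in each direction completes the proof. □

### A.3 PROOF OF THEOREM 1

**Lemma 9.** *Every cell has $\kappa(C)\le4D/h$ and $\gamma(C)\ge e^{-D/h^2}$. If $s\ge256D$, then*

$$\Pr\big(|X|>1/(2\delta)\big)\le e^{-s}e^{-D/h^2}.$$

*Proof.* On a bounded bin, $\varphi$ varies by a factor of at most $e$. The bin therefore contributes at most $(1+e)/h$ to $\kappa$. An unbounded bin has mass at least $\varphi(1/h)/(h+1/h)$ by Mills' inequality, so it contributes at most $2/h$. Every bin has mass at least $h\varphi(1/h)/2\ge e^{-1/h^2}$.

If $|X|>1/(2\delta)$, then $|Z|>1/(4\delta)$. Since $\mathbb Ee^{|Z|^2/4}=2^{D/2}$, this has probability at most

$$2^{D/2}e^{-s^2/(64h^2)}\le e^{D-4sD/h^2}\le e^{-s-D/h^2}.\qquad\square$$

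Let $\widehat Y$ be the computed value of $T(X)$, and put

$$\Delta=\delta\sqrt D,\qquad\eta=8M\delta+4M\Delta^\beta.$$

Then $\varepsilon=2000M(D/s+D\Delta^\beta/h)$. The assumption $\varepsilon\le1$ implies $s\ge2000D$, $\Delta\le1$, and $\eta/h\le1/2$. By Lemma 9 it also implies

$$\eta\kappa(C)\le32M\big(D/s+D\Delta^\beta/h\big)\le1/30.$$

Consider a source cube on which $Y\in C$ or $\widehat Y\in C$ is possible. Condition (2) holds on it. If $\beta\le1$, then $|Y_j-\widehat Y_j|\le M\Delta^\beta+\delta\le\eta/2$, which is case (a).

If $\beta>1$ and $|x|\le1/(2\delta)$, Taylor's formula and Lemma 7 give

$$|\mathbb E_xY_j-\widehat Y_j|\le M\delta/8+M\Delta^\beta+\delta\le\eta/4.$$

Also $M\le\eta/(4\delta)$, so case (b) holds. For every $\beta$, Lemma 9 now gives $p_{\rm bad}\le e^{-s}\gamma(C)$. By Lemma 8, the error is at most

$$\big[1920M(D/s+D\Delta^\beta/h)+e^{-s}\big]\,u\gamma(C)\le\varepsilon u\gamma(C).\qquad\square$$

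## B PROOF OF THE LOWER BOUND

In this appendix, $\lesssim$ hides constants that depend only on $h$ and $\beta$, and $s$ is large in terms of $h$ and $\beta$.

### B.1 REDUCTION TO ONE GROUP OF COORDINATES

Let $n$ be the power of two in $[s^{1/\sigma},2s^{1/\sigma})$, and put

$$r=\delta\sqrt n,\qquad w=\delta\lceil s/n\rceil.$$

We have $n\le2s$ and $s\le n^\sigma$, and the latter gives $r\ge hn^{-1/\beta}$. Hence

$$h/n\le w\le3h/n,\qquad r\le\delta n\le1,\qquad w\lesssim r^\beta.\tag{5}$$

Consider $4n$ coordinates, arranged in pairs $a_1,\dots,a_n,b_1,\dots,b_n\in\mathbb R^2$. Let $\mathcal K$ be the compact convex set on which every pair has length at most $2/h$. Let $E=[0,h)\times[1,1+h)$, a product of two bins. Its points have length in $[1,2)$, and the Gaussian density varies on it by a factor below two.

We will construct a rotation-only transform with two properties:

- It satisfies (2) on $\mathcal K$ with $M\lesssim1$.
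- It has $\widehat Q(E^{2n})\le e^{-c}\gamma(E^{2n})$ for a constant $c>0$.

This proves Theorem 2. Apply the transform in parallel to $\lfloor D/(4n)\rfloor\ge\lfloor D/(8s^{1/\sigma})\rfloor$ groups and leave the other coordinates fixed. The ratios multiply, and the fixed coordinates contribute a factor of one. Rotations preserve the length of each pair. On a source cube whose image comes within $\delta$ of a bounded cell, these lengths are at most $\sqrt2(1/h+2\delta)\le2/h$. The transform is therefore regular at all bounded cells.

### B.2 TWO BLOCKS FOR $\beta\le1$

**The message.** Let $U=(0,2w)\times(1,1+h)\subset E$, and put $f(p)=\operatorname{dist}(p,U^c)/w\in[0,1]$. Define

$$F_j(a)=\max\Big\{0,\ f(a_j)-\max_{i\ne j}f(a_i)\Big\}.$$

At most one entry of $F(a)$ is nonzero, and each entry is $2/w$-Lipschitz. A difference $F(a)-F(a')$ has at most two nonzero entries, so $F$ is $3/w$-Lipschitz into Euclidean space.

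**Writing.** Let $H$ be a Hadamard matrix of order $n$, with entries $\pm1$ and $H^\top H=nI$. The first block rotates $b_i$ by the angle

$$\theta_i=\frac\delta{10}\big(HF(a)\big)_i,\qquad|\theta_i|\le\frac\delta{10}.$$

A planar source point of length at most two moves by at most $\delta/5$, so it stays in its source square. A longer point cannot reach $E$. On source inputs, this block therefore preserves whether $b_i\in E$.

**Reading.** For each planar source point $x\in E$ and each $|\theta|\le\delta/10$, assign the value $\theta$ to the rotation of $x$ by $\theta$. This function is 2-Lipschitz on each arc. Distinct arcs are at distance at least $3\delta/5$, so it is 2-Lipschitz on their union. Real Lipschitz functions extend with the same constant (McShane, 1934). Let $\tau$ be such an extension to $\mathbb R^2$.

Let $\widehat F_j(b)$ be $\frac{10}{n\delta}\sum_iH_{ij}\tau(b_i)$ clipped to $[0,1]$. It is $20/r$-Lipschitz. The second block rotates $a_j$ counterclockwise by $2w\widehat F_j(b')$, where $b'$ is the output of the first block. On a source input with every $b_i\in E$, we have $\widehat F(b')=F(a)$.

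**Loss of mass.** No source point outside $E^{2n}$ enters it. A pair $b_i\notin E$ stays outside $E$. If all $b_i\in E$, then a pair $a_j\notin E$ has $F_j=0$ and is fixed.

Now take a source point in $E^{2n}$. Suppose that one pair $a_j=(p_1,p_2)$ lies in $U'=(0,w)\times(1+w,1+h-w)$ and that no other $a_i$ lies in $U$. Then $F_j=p_1/w$. The first coordinate of that pair becomes

$$p_1\cos(2p_1)-p_2\sin(2p_1)<0,$$

so the point leaves the cell.

Given $X\in E^{2n}$, the pairs are independent. Up to boundaries, $U$ and $U'$ are unions of source squares. By (5), a pair lies in $U$ with probability at most $12/n$, and in $U'$ with probability at least $1/(4n)$. The expelled fraction is at least $\frac14(1-12/n)^{n-1}$, which is bounded away from zero for $n\ge24$.

**Regularity.** The vector $\theta$ is $r/w$-Lipschitz in $a$. Since $\sigma\ge3/2$, we have $r/w\le n^{3/2}/s\le3$. The first block thus has Lipschitz constant $\lesssim1$ on $\mathcal K$. Between inputs $z,z'\in\mathcal K$, each angle of the second block changes by

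$$\lesssim w\min\{1,|z-z'|/r\}\le wr^{-\beta}|z-z'|^\beta\lesssim|z-z'|^\beta.$$

All pairs have length at most $2/h$, so (2) follows. □

### B.3 COMMUTATORS FOR $1<\beta\le2$

We first build a flow with both properties and then approximate it by blocks. For $p\in\mathbb R^2$, write $p^\perp=(-p_2,p_1)$, and let $\partial f(p)=\nabla f(p)\cdot p^\perp$ be the angular derivative.

**The vector field.** Let $O$ be the open disc of radius $h/2$ centered at $(0,1+h/2)$. Choose a smooth $g:\mathbb R^2\to[0,1]$ that is supported in $O$ and equals one on the concentric disc of radius $h/4$. Choose a smooth $\zeta$ that is supported in $(-1,1)\times(1/2,2)$ and equals one near the closure of $E$. Both depend only on $h$. Set

$$q(p)=-\frac{\delta\,\zeta(p)}{2\pi p_2}\,\sin\frac{2\pi(p_1-\delta/2)}\delta.$$

At every planar source point, $q=0$ and $\partial q=\zeta$. The derivatives of $q$ of order $k\le3$ are $\lesssim\delta^{1-k}$. Define

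$$\psi(b)=\frac1n\sum_i\partial q(b_i),\qquad\chi(a)=\frac1n\sum_j\partial g(a_j),$$

$$V_{a_j}=\psi(b)\,g(a_j)\,a_j^\perp,\qquad V_{b_i}=-\chi(a)\,q(b_i)\,b_i^\perp.$$

The field $V$ is smooth and preserves the length of every pair. Let $T^0$ be its flow at time $w$.

**Loss of mass.** On a source input, $b$ stays fixed because every $q(b_i)$ vanishes. If some $b_i\notin E$, the output is outside the closure of $E^{2n}$. Otherwise $\psi=1$, and each $a_j$ follows $\dot p=g(p)p^\perp$.

This planar flow fixes the complement of $O$, and its first coordinate never increases in $O$. Within $O$, membership in $E$ means $p_1\ge0$. Hence a source point outside $E$ stays outside the closure of $E$.

A point of $(0,w)\times(1+3h/8,1+5h/8)$ travels at most $2w$. Once $w\le h/24$, it stays in the disc where $g=1$. Its first coordinate decreases at rate $p_2\ge1$ and ends strictly negative. Given $a_j\in E$, this rectangle has source probability at least $1/(10n)$. The surviving fraction of $E^{2n}$ is therefore at most

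$$\big(1-1/(10n)\big)^n\le e^{-1/10}.\tag{6}$$

**Regularity.** Measure tangent vectors by the mixed norm

$$\|v\|=\max_j|v_{a_j}|+\Big(\sum_i|v_{b_i}|^2\Big)^{1/2}.$$

Write $\mathrm D$ for differentiation. With this norm on the arguments, the bounds on $q$ and Cauchy–Schwarz give

$$|\psi|\lesssim1,\qquad\|\mathrm D\psi\|\lesssim\frac1{\delta\sqrt n}=\frac1r,\qquad\|\mathrm D^2\psi\|\lesssim\frac1{\delta^2n}=\frac1{r^2}.$$

The function $\chi$, each $g(a_j)a_j^\perp$, and their first two derivatives are $\lesssim1$. In Euclidean norm, the vector $(q(b_i)b_i^\perp)_i$ and its first two derivatives are $\lesssim r$, $\lesssim1$, and $\lesssim1/\delta$, respectively. By (5), $r\le1$ and $1/\delta\le1/r^2$. The product rule now gives, in the mixed norm,

$$\|\mathrm DV\|\lesssim1/r,\qquad\|\mathrm D^2V\|\lesssim1/r^2.$$

Since $w/r\lesssim r^{\beta-1}\le1$, Grönwall's inequality for the first two variational equations yields

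$$\|\mathrm DT^0-I\|\lesssim w/r,\qquad\|\mathrm D^2T^0\|\lesssim w/r^2.\tag{7}$$

Every coordinate of $v$ is at most $\|v\|$ in absolute value, and $\|v\|\le\sqrt2|v|$. Thus $|\nabla T^0_j|\lesssim1$, and

$$|\nabla T^0_j(z)-\nabla T^0_j(z')|\lesssim\frac wr\min\Big\{1,\frac{|z-z'|}r\Big\}\le\frac w{r^\beta}|z-z'|^{\beta-1}\lesssim|z-z'|^{\beta-1}.$$

**Realization by blocks.** Let $A_{ij}$ be the field that rotates $a_j$ at angular speed $q(b_i)$. Let $B_{ij}$ be the field that rotates $b_i$ at angular speed $g(a_j)$. The flow of either field, for any time, is one rotation-only block. With $[B,A]=(\mathrm DA)B-(\mathrm DB)A$, direct calculation gives

$$nV=\sum_{i,j}[B_{ij},A_{ij}].$$

We use the classical commutator formula

$$e^{-tA}\circ e^{-tB}\circ e^{tA}\circ e^{tB}=\mathrm{id}+t^2[B,A]+O(t^3),$$

which holds with any fixed number of derivatives on compact sets. Take $t^2=w/(nN)$ and compose these commutators over all $(i,j)$. For fixed $s$, the result is $\mathrm{id}+(w/N)V+O(N^{-3/2})$ in $C^3(\mathcal K)$, and it preserves $\mathcal K$.

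This is a consistent Euler step for $V$ and for its first two variational equations. By the discrete Grönwall inequality, its $N$-fold iterate converges to $T^0$ in $C^2(\mathcal K)$. For large $N$, the iterate satisfies (7) on $\mathcal K$ with doubled constants, and hence satisfies (2).

It remains to check (6) for the iterate. Only source points whose pairs all have length at most two can reach $E^{2n}$, and there are finitely many of them. Each point that we excluded above is sent by $T^0$ outside the closure of $E^{2n}$. For large $N$, the iterate excludes all of them too. This completes the proof of Theorem 2. □

## C THE TWO ENDS OF THE SCALE

Write the $45^\circ$ rotation as

$$R(z_1,z_2)=\left(\frac{z_1+z_2}{\sqrt2},\frac{z_2-z_1}{\sqrt2}\right),$$

and put $d=\delta/\sqrt2$. It maps the planar source points onto

$$\{(md,m'd):m,m'\in\mathbb Z,\ m+m'\text{ odd}\}.\tag{8}$$

### C.1 PROOF OF PROPOSITION 4

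Let $\lambda=h/d=s\sqrt2$. A bounded bin $I$ contains $N_I\in\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ multiples of $d$. Call it *short* if $N_I=\lfloor\lambda\rfloor$. Over any run of consecutive bounded bins,

$$\Big|\sum_I(N_I-\lambda)\Big|\le1.\tag{9}$$

**(a)** The masses $\gamma(I)$ of the bounded bins form a unimodal sequence with maximum at most $0.4h$. This sequence is a positive combination of indicators of runs, with coefficients summing to its maximum. By (9), the short bins have total mass

$$\sum_I\gamma(I)(2-N_I)\ge(2-\sqrt2)\big(1-2\Phi(-1/h)\big)-0.4h\ge0.56.$$

Each short bin contains a single multiple $md$. By (8), a product of two short bins whose integers have equal parity receives no mass. These products have base probability at least $0.56^2/2>0.15$. Independence of the $D/4$ pairs proves (a).

**(b)** Let $J=[0,1)$. The source square centered at $x$ has mass $\delta^2\varphi(x_1)\varphi(x_2)+O(\delta^3e^{-|x|^2/4})$, with an absolute constant. The leading density is rotation invariant. For fixed $m$, the second coordinates in (8) have spacing $2d$, and $\delta^2=2d^2$. A Riemann sum therefore gives

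$$\Pr\big(RX\in\{md\}\times J\big)=d\,\varphi(md)\,\gamma(J)+O(\delta^2).$$

Sum over $md\in I$, for a bin $I\subset[0,1)$. Up to $O(h\delta)$, the sum of $d\varphi(md)$ is the Gaussian mass of an interval of length $N_Id$ whose endpoints are within $d$ of those of $I$. The density varies by $O(h)$ over these two intervals. Hence

$$\frac{\Pr(RX\in I\times J)}{\gamma(I\times J)}=1+\frac{N_I-\lambda}\lambda+O(h/s).$$

For a short bin, $\lambda-N_I\ge1/5$. If $h_0$ is small enough, the ratio is at most $1-1/(10s)$. By (9), at least $1/(5h)-1$ of the bins in $[0,1)$ are short.

Require every rotated pair to lie in $I\times J$ for one fixed short bin $I$, and every other coordinate to lie in $[0,h)$. This is a finite union of bounded cells with ratio at most $e^{-D/(40s)}$. One of its cells has ratio no larger.

Finally, let $A_0$ be the union of $I\times J$ over all short bins $I\subset[0,1)$. Its base probability $p$ is at least an absolute positive constant, and its probability under $RX$ is at most $p(1-1/(10s))$. Let $A$ be the event that at least a fraction $p(1-1/(20s))$ of the rotated pairs lie in $A_0$. Hoeffding's inequality gives both bounds on $A$. □

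### C.2 PROOF OF PROPOSITION 5

Let $\mathcal L$ be the set of planar source points. By (8) and the irrationality of $\sqrt2$, the closed sets $\mathcal L$ and $R\mathcal L$ are disjoint. Choose a smooth function $\vartheta$ that equals $0$ on $\mathcal L$ and $\pi$ on $R\mathcal L$.

Act as follows on each group $(a,b)\in\mathbb R^2\times\mathbb R^2$. The first block applies $R$ to $b$ when the first coordinate of $a$ is at most $-\delta/2$. It fixes $b$ when that coordinate is at least $\delta/2$, and it interpolates the angle smoothly in between. The second block rotates $a$ by $\vartheta(b')$, where $b'$ is the output of the first block.

On source inputs, $a$ is negated exactly when its first coordinate is negative. That coordinate is therefore positive in the output of each of the $D/4$ groups. □

## D PROOF OF THEOREM 6

Let $K_m$ be the Markov kernel on cells that redraws the source point, applies block $m$, and rounds. Regard $\gamma$ as a law on cells. We show that

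$$(1-\varepsilon_0)\,e^{-\alpha_m}\,\gamma\le\gamma K_m\le(1+\varepsilon_0)(1-\alpha_m)^{-1}\gamma.\tag{10}$$

Markov kernels preserve inequalities between measures, so iterating (10) proves the theorem.

**Reduction to a rotated box.** If the current cell has law $\gamma$, the redrawn point has the source law. Its parts $X^a$ and $X^b$ are then independent. Write the target cell as $C^a\times C^b$, with $C^b=\prod_jI_j$. The event $X^a\in C^a$ has probability $\gamma(C^a)$.

Condition on the value of $X^a$. This fixes the orthogonal matrix $R$ and the maps $g_j=\Phi^{-1}\circ S_j\circ\Phi$, however the conditioner chose them. The transformed part lands in $C^b$ exactly when

$$RX^b\in J:=\prod_jJ_j,\qquad J_j=g_j^{-1}(I_j).$$

A change of variables and (1) give

$$e^{-\alpha_m}\gamma(C^b)\le\gamma(J)\le(1-\alpha_m)^{-1}\gamma(C^b).\tag{11}$$

**The faces of the box.** Since $S_j'\in[1/2,3/2]$, we have $\gamma(J_j)\ge\frac23\gamma(I_j)$. Let $\xi$ be a finite endpoint of $I_j$, and put $\xi'=g_j^{-1}(\xi)$, $v=\Phi(\xi)$, and $v'=\Phi(\xi')$. Both $v'/v$ and $(1-v')/(1-v)$ lie in $[2/3,2]$.

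The function $\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$, so $\varphi(\xi')\le2\varphi(\xi)$. Lemma 9 then gives $\kappa(J)\le12D/h$. Also,

$$\Phi(-|\xi'|)\ge\tfrac23\Phi(-|\xi|)\ge\Phi(-|\xi|-1),$$

where the last step uses $\varphi(y+1)\le e^{-1/2}\varphi(y)$ for $y\ge0$. Hence $|\xi'|\le2/h$.

**Applying Lemma 8.** Take $Y=RZ^b$, $\widehat Y=RX^b$, density bound one, and $\eta=8\delta$. The coordinates of $R$ are 1-Lipschitz. By Lemma 7, every source point of norm at most $1/(2\delta)$ is good. The other hypotheses hold because $\eta\kappa(J)\le96D/s\le1/30$ and $\eta|\xi'|\le16/s\le1/2$.

By Lemma 9 and (11), $p_{\rm bad}\le e^{-s}\gamma(C^b)\le2e^{-s}\gamma(J)$. Therefore

$$\big|\Pr(RX^b\in J)-\gamma(J)\big|\le\big(5760D/s+2e^{-s}\big)\gamma(J)\le\varepsilon_0\,\gamma(J).$$

Combining this with (11) and averaging over $X^a\in C^a$ proves (10). □
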